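# The Complexity of SVGD in the Population Limit with Predetermined Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Variational Gradient Descent (SVGD) approximates an unnormalized density by following a kernelized gradient of the Kullback–Leibler (KL) divergence. For an $L$-smooth potential in dimension $d$, under Talagrand's inequality T1 with constant $\lambda$, Salim, Sun and Richtárik proved that $\tilde O(Ld^{3/2}/(\sqrt\lambda\,\varepsilon))$ iterations in the population limit bring the squared Kernelized Stein Discrepancy (KSD) below $\varepsilon$. We show that the factor $d^{3/2}/\varepsilon$ cannot be improved under their assumptions. For $1\le L\lesssim d$, the worst-case complexity is $\Theta(\sqrt L\,d^{3/2}/\varepsilon)$. The lower bound covers every step size schedule fixed in advance and every mixture of the iterates, and its targets are strongly logconcave. We also show that their step size condition is sharp up to a constant for the Gaussian kernel and other usual kernels, already in dimension one. If the initial KL divergence is $\Delta$, a step size larger by a constant factor can raise it to $e^{\Omega(\sqrt\Delta)}$ and stall the algorithm for as many iterations.

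## 1 Introduction

Bayesian inference often requires samples from a distribution
$$\pi(x)\propto\exp(-F(x)),\qquad x\in\mathbb R^d,$$
where the potential $F$ is $L$-smooth and the normalizing constant is unknown. Sampling algorithms are usually compared through upper bounds on their complexity in the dimension $d$ and the accuracy $\varepsilon$. Without a matching lower bound, one cannot tell whether such a bound describes the algorithm or only its analysis.

### 1.1 Stein Variational Gradient Descent (SVGD)

SVGD (Liu & Wang, 2016) moves a set of particles by a deterministic rule. Its population limit, with infinitely many particles, is a gradient descent on the KL divergence. If the initial divergence is of order $d$, the analogy with smooth optimization suggests a complexity of order $d/\varepsilon$ for the squared KSD.

The bound of Salim et al. (2022) is larger by a factor $\sqrt d$, because their proof requires a step size of order $1/\sqrt d$. The purpose of this paper is to show that this factor is necessary.

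### 1.2 Related works

Liu (2017) and Korba et al. (2020) proved descent lemmas for SVGD under conditions on the trajectory. Salim et al. (2022) replaced these conditions by T1, and Sun et al. (2023) relaxed the smoothness assumption. Rates with finitely many particles are due to Shi & Mackey (2023) and Banerjee et al. (2025). In continuous time, Duncan et al. (2023) found obstructions to exponential convergence, and Chizat et al. (2026) obtained local rates. Continuous time results do not address step sizes.

In convex optimization, predetermined schedules with occasional long steps accelerate gradient descent (Altschuler & Parrilo, 2025), within limits studied for instance by Ma & Chen (2026). It is therefore important to cover nonconstant schedules. The idea of using one obstacle against long steps and another against short steps appears in Zhang et al. (2020, Theorem 4). Long steps fail there because the Hessian is unbounded, whereas our potentials have bounded Hessians.

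#### 1.2.1 Comparison to Salim et al. (2022) and Liu et al. (2027)

Let $\Delta$ bound the initial KL divergence. Salim et al. (2022, Corollary 4.3) take $\Delta=\tilde O(d)$ and obtain the complexity $\tilde O(Ld^{3/2}/(\sqrt\lambda\,\varepsilon))$.

Liu et al. (2027, Theorems 1 and 2) remove T1 and need only an upper bound on the curvature. With a constant step size their complexity is $O((\Delta^2+L\Delta)/\varepsilon)$, for $L\ge1$. With steps divided by the current KSD it is $O(L\Delta/\varepsilon+\Delta/\sqrt\varepsilon)$.

All these results are upper bounds, and we know of no earlier lower bound matching them. We show that the correct power of $\Delta$ for predetermined steps is $3/2$, with or without T1. Adaptive steps are therefore strictly faster in the worst case.

### 1.3 Contributions

We work in the population limit and prove the following.

- **A lower bound $\Omega(\sqrt L\,d^{3/2}/\varepsilon)$ for all predetermined schedules.** It uses the Gaussian initialization of Salim et al. (2022), targets with condition number at most $8$, and a kernel that we construct within their assumptions.
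- **A matching upper bound without T1.** It improves the bound of Salim et al. (2022) by the factor $\sqrt{L/\lambda}$, which is the largest improvement possible up to logarithms.
- **A sharp step size threshold for usual kernels.** On the line, constant steps below $c/\sqrt\Delta$ always decrease the KL divergence, while steps above $C/\sqrt\Delta$ can cause an exponentially long stall. The best constant step has complexity $\Theta(\Delta^{3/2}/\varepsilon)$.

### 1.4 Paper structure

Section 2 fixes the setting. Section 3 states the upper bound and the two lower bounds. Section 4 deduces the tight complexities. The longer proofs are in the Appendix.

## 2 Background and Notation

### 2.1 Notation

We write $H_F$ for the Hessian of $F$, $Jg$ for the Jacobian of $g$, and $T\#\mu$ for the pushforward of $\mu$ by $T$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The value of a constant $C$ may change from line to line.

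### 2.2 The target distribution

**Assumption 2.1.** $F$ is $C^2$, $\int e^{-F}<\infty$ and $\|H_F\|_{\rm op}\le L$.

Let $\mathcal F(\mu)=\mathrm{KL}(\mu|\pi)$, and let $W_1$ be the 1-Wasserstein distance. The target satisfies T1 with constant $\lambda$ if $W_1(\mu,\pi)\le\sqrt{2\mathcal F(\mu)/\lambda}$ for all $\mu$. This holds when $H_F\succeq\lambda I$. It also holds when $\int e^{\beta\|x\|^2}d\pi\le A$ for some $\beta>0$, with $\lambda$ depending only on $\beta$ and $A$ (Villani, 2008, Chapter 22, in particular Theorem 22.10).

### 2.3 Reproducing Kernel Hilbert Space

Let $k$ be a kernel with Reproducing Kernel Hilbert Space $\mathcal H_0$ and feature map $\Phi(x)=k(\cdot,x)$. Set $\mathcal H=\mathcal H_0^d$. The next assumption is the one made by Salim et al. (2022).

**Assumption 2.2.** $\Phi$ is $C^1$, and $\|\Phi(x)\|_{\mathcal H_0}\le B$ and $\|\nabla\Phi(x)\|_{\mathcal H}\le B$ for all $x$.

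By the Cauchy–Schwarz inequality, every $g\in\mathcal H$ then satisfies
$$\|g(x)\|\le B\|g\|_{\mathcal H},\qquad\|Jg(x)\|_{\rm HS}\le B\|g\|_{\mathcal H}.\tag{1}$$

Our second lower bound concerns the following kernels.

**Assumption 2.3.** $d=1$ and $k(x,y)=\kappa(x-y)$, with $\kappa'<0$ on $(0,\infty)$. Moreover, $\kappa$ is the characteristic function of an even probability density that has a finite fourth moment and is bounded away from zero on bounded sets.

Examples are the Gaussian kernel, the inverse multiquadric kernels and the Matérn kernels of order greater than $2$. Under Assumption 2.3, $\kappa$ and its first four derivatives are bounded and vanish at infinity. We set $\sigma=-\kappa''(0)>0$. Then $|\kappa''|\le\sigma$, and Assumption 2.2 holds with $B^2=\max(1,\sigma)$.

Call a real function *band-limited* if its Fourier transform is smooth and compactly supported. Such functions are dense in the Schwartz space. They belong to $\mathcal H_0$ under Assumption 2.3, and also when $k$ is a Gaussian kernel on $\mathbb R^d$.

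### 2.4 Stein Variational Gradient Descent

With step sizes $\gamma_n\ge0$, SVGD in the population limit is
$$\mu_{n+1}=(I-\gamma_nh_{\mu_n})\#\mu_n,\qquad h_\mu=\int\big(\nabla F(x)\Phi(x)-\nabla\Phi(x)\big)\,d\mu(x).$$
We set $\mathrm{KSD}(\mu|\pi)=\|h_\mu\|_{\mathcal H}$ and $\bar\mu_n=\frac1n\sum_{j<n}\mu_j$. For $g\in\mathcal H$,
$$-\langle h_\mu,g\rangle_{\mathcal H}=\int\big(\operatorname{div}g-\langle\nabla F,g\rangle\big)\,d\mu.\tag{2}$$
Both $h_\mu(x)$ and $\mathrm{KSD}^2$ are linear in $k$. For a finite sum $k(x,x')=\sum_j\phi_j(x)\phi_j(x')$,
$$-h_\mu=\sum_j\phi_jv_j,\qquad\mathrm{KSD}^2(\mu|\pi)=\sum_j\|v_j\|^2,\qquad v_j=\int(\nabla\phi_j-\phi_j\nabla F)\,d\mu.\tag{3}$$

A kernel is *separating* if $\mathrm{KSD}(\mu|\pi)=0$ implies $\mu=\pi$, a property that Salim et al. (2022) assume throughout. It holds when $\mathcal H_0$ contains the band-limited functions. Indeed, if $h_\mu=0$, the right side of (2) then vanishes for all Schwartz fields by density, so $\nabla(e^F\mu)=0$ as a distribution.

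**Why long steps fail.** One step changes the negative entropy by $-\int\log|\det(I-\gamma Jh_\mu)|\,d\mu$, as long as the update is injective. The integrand is infinite where $\gamma Jh_\mu$ has the eigenvalue $1$. On the set $\{\mathcal F\le\Delta\}$, the Jacobian $Jh_\mu$ can have size $\sqrt{L\Delta}$. A step of order $1/\sqrt{L\Delta}$ can thus flatten part of the distribution. Points that have merged never separate, and points that have nearly merged take a long time to do so.

## 3 Analysis of SVGD

### 3.1 A descent lemma without T1

We begin with the upper bound that our examples will match.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, every $\mu$ with $\mathcal F(\mu)<\infty$ satisfies*
$$\mathrm{KSD}(\mu|\pi)\le B\Big(1+\sqrt{L(4\mathcal F(\mu)+2)}\Big).\tag{4}$$
*If $\mathcal F(\mu_0)\le\Delta$ and the constant step size $\gamma>0$ satisfies*
$$\gamma B^2\max\Big(L+2,\ 2+2\sqrt{L(4\Delta+2)}\Big)\le1,\tag{5}$$
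*then $\mathcal F(\mu_{n+1})\le\mathcal F(\mu_n)-\frac\gamma2\mathrm{KSD}^2(\mu_n|\pi)$ for all $n$, and*
$$\mathrm{KSD}^2(\bar\mu_n|\pi)\le\frac1n\sum_{j<n}\mathrm{KSD}^2(\mu_j|\pi)\le\frac{2\Delta}{\gamma n}.$$

The proof follows the induction of Salim et al. (2022, Theorem 3.2), with (4) in place of T1. Inequality (4) rests on the known fact that $\nabla F$ is sub-Gaussian under $\pi$ (Negrea, 2022; Altschuler & Chewi, 2024).

### 3.2 Main results

**Theorem 3.2 (All predetermined schedules).** *There is a universal constant $c>0$ with the following property. Let $1\le L\le cd$, $0<\varepsilon\le c$ and $0<\Gamma<\infty$, and set*
$$N=\Big\lfloor c\,\frac{\sqrt L\,d^{3/2}}{\varepsilon}\Big\rfloor,\qquad\mu_0=\mathcal N(0,I/L).$$
*There exist a smooth separating kernel satisfying Assumption 2.2 with $B=1$, and smooth potentials $(F_\theta)_{\theta\in[0,1/4]}$ with minimizer $0$ and $\frac L8I\preceq H_{F_\theta}\preceq LI$, for which the following holds.*

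*For every $(\gamma_0,\dots,\gamma_{N-1})\in[0,\Gamma]^N$, there is $\theta$ such that SVGD with target $\pi_\theta\propto e^{-F_\theta}$ satisfies*
$$\mathrm{KSD}^2(\nu|\pi_\theta)>\varepsilon\quad\text{for every convex combination $\nu$ of }\mu_0,\dots,\mu_N.$$

The kernel depends on $(d,L,\varepsilon,\Gamma)$ and is chosen before the schedule. The schedule may depend on everything except $\theta$, which changes a single diagonal entry of the Hessian. The bound $\Gamma$ is arbitrary and is used only to make the kernel separating. The constant $c$ given by the proof is extremely small, and we have not tried to optimize it.

The kernel in Theorem 3.2 is built for the purpose. The next result shows that usual kernels have the same step size threshold when it is expressed in terms of $\Delta$.

**Theorem 3.3 (Usual kernels).** *Under Assumption 2.3, there are $c,C>0$ depending only on $\kappa$ such that the following holds for all $\Delta\ge C$ and every constant step size $\gamma\in(0,2]$. In both statements, $F$ satisfies Assumption 2.1 with $L=1$, and $\mu_0$ has a smooth compactly supported density with $\mathcal F(\mu_0)\le\Delta$.*

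*(i) If $\gamma\ge C/\sqrt\Delta$, there are $F$ and $\mu_0$ such that $\pi$ satisfies T1 with a universal constant,*
$$\mathrm{KSD}^2(\mu_n|\pi)\ge c\quad\text{and}\quad W_1(\mu_n,\pi)\ge c\qquad\text{for all }n\le e^{c\sqrt\Delta},$$
*and $\mathcal F(\mu_m)\ge e^{c\sqrt\Delta}$ for some $m\le\sqrt\Delta$.*

*(ii) For every $\varepsilon\in(0,c]$, there are $F$ and $\mu_0$ such that $\pi$ satisfies T1 with some constant, and $\mathrm{KSD}^2(\mu_n|\pi)>\varepsilon$ for all $n\le c\Delta/(\gamma\varepsilon)$.*

The targets in (i) have $F'(0)=0$ and a universally bounded first moment. For them, the descent lemma of Salim et al. (2022) allows a step size of order $1/\sqrt\Delta$. Their condition can therefore be relaxed by at most a constant factor, even for the Gaussian kernel.

## 4 Complexity

### 4.1 Dependence on the dimension

Fix $\Gamma\ge1$ and $\mu_0=\mathcal N(0,I/L)$. Consider the potentials satisfying Assumption 2.1, T1 with constant $\lambda$, $\nabla F(0)=0$ and $\mathcal F(\mu_0)\le2d$. Let $N(k)$ be the least $n$ for which a single schedule in $[0,\Gamma]^n$ gives $\mathrm{KSD}^2(\bar\mu_n|\pi)\le\varepsilon$ for all of them.

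**Corollary 4.1 (Complexity in the dimension).** *Let $1\le L\le cd$, $0<\lambda\le L/8$ and $0<\varepsilon\le c$. Taking the supremum over separating kernels that satisfy Assumption 2.2 with $B=1$,*
$$\sup_kN(k)=\Theta\Big(\frac{\sqrt L\,d^{3/2}}{\varepsilon}\Big).$$

*Proof.* Proposition 3.1 with $\Delta=2d$ allows $\gamma^{-1}=O(\sqrt{Ld})$, which gives the upper bound. The Hessian bounds in Theorem 3.2 imply T1 with constant $L/8$. They also imply $d\mu_0/d\pi_\theta\le8^{d/2}$, so $\mathcal F(\mu_0)\le2d$. The lower bound follows from that theorem after padding shorter schedules with zeros. ∎

On the instances of Theorem 3.2, the normalized steps of Liu et al. (2027) need only $O(Ld/\varepsilon)$ iterations. Adaptivity thus saves a factor of order at least $\sqrt{d/L}$.

Theorem 3.2 cannot hold for radial kernels. For these, (1) improves to $\|Jg\|_{\rm op}\le B\|g\|_{\mathcal H}/\sqrt d$, and the proof of Proposition 3.1 then allows $\gamma^{-1}=O(B^2L)$ when $\Delta=O(d)$. A better bound is therefore possible, but only under an additional assumption such as this one.

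### 4.2 Dependence on the initial KL divergence

Fix a kernel satisfying Assumption 2.3. Consider all targets satisfying Assumption 2.1 with $L=1$ and T1 with some constant, and all $\mu_0$ with $\mathcal F(\mu_0)\le\Delta$. Let $N_\gamma$ be the least $n$ such that the constant step size $\gamma$ gives $\min_{j\le n}\mathrm{KSD}^2(\mu_j|\pi)\le\varepsilon$ in all these cases.

**Corollary 4.2 (Complexity for usual kernels).** *With constants depending only on $\kappa$, if $\Delta\ge C$ and $e^{-c\sqrt\Delta}\le\varepsilon\le c$, then*
$$\inf_{0<\gamma\le2}N_\gamma=\Theta\Big(\frac{\Delta^{3/2}}{\varepsilon}\Big).$$

*Proof.* The upper bound is Proposition 3.1. Let $c_1,C_1$ be the constants of Theorem 3.3, and take $c=c_1/2$. If $\gamma<C_1/\sqrt\Delta$, part (ii) gives $N_\gamma\ge c_1\Delta^{3/2}/(C_1\varepsilon)$. Otherwise, part (i) gives $N_\gamma\ge e^{c_1\sqrt\Delta}\ge\Delta^{3/2}/\varepsilon$ for large $\Delta$. ∎

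## 5 Conclusion

Under the assumptions of Salim et al. (2022), no predetermined schedule improves on the complexity $d^{3/2}/\varepsilon$, although the dependence on the T1 constant can be removed. Their step size restriction is also necessary for usual kernels, where exceeding it can cost exponentially many iterations.

Both constructions tune the target to the exact values of the step sizes, so they describe the worst case only. We do not know whether Corollary 4.2 extends to nonconstant schedules.

# Appendix

## A Proof of Proposition 3.1

Let $e$ be a unit vector and $s\in\mathbb R$. Smoothness gives $e^{-F(x-se)}\ge e^{-F(x)+s\partial_eF(x)-Ls^2/2}$. Integrating in $x$ yields $\mathbb E_\pi e^{s\partial_eF}\le e^{Ls^2/2}$. Averaging over $s\sim\mathcal N(0,1/(2L))$ then gives $\mathbb E_\pi e^{(\partial_eF)^2/(4L)}\le\sqrt2$. By the Donsker–Varadhan inequality $\mathbb E_\mu\phi\le\mathcal F(\mu)+\log\mathbb E_\pi e^\phi$,
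$$\mathbb E_\mu(\partial_eF)^2\le L(4\mathcal F(\mu)+2).$$
Let $(\phi_j)$ be an orthonormal basis of $\mathcal H_0$, so that $\sum_j\phi_j(x)^2=k(x,x)\le B^2$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E_\mu[\nabla F\,\Phi]\|_{\mathcal H}^2=\sum_j\|\mathbb E_\mu[\phi_j\nabla F]\|^2\le\sum_j\mathbb E_\mu[\phi_j^2]\,\sup_e\mathbb E_\mu(\partial_eF)^2\le B^2L(4\mathcal F(\mu)+2).$$
Since $\|\mathbb E_\mu\nabla\Phi\|_{\mathcal H}\le B$, this proves (4).

The one-step estimate is that of Liu (2017) and Korba et al. (2020). Suppose $\mathcal F(\mu_n)\le\Delta$ and let $h=h_{\mu_n}$. By (1), (4) and (5), $\gamma\|Jh\|_{\rm op}\le1/2$, so $I-\gamma h$ is a diffeomorphism. If $\|A\|_{\rm op}\le1/2$, then
$$-\log\det(I-A)=\sum_{j\ge1}\frac{\operatorname{tr}A^j}{j}\le\operatorname{tr}A+\|A\|_{\rm HS}^2.$$
A change of variables, (1) and (2) now give
$$\mathcal F(\mu_{n+1})-\mathcal F(\mu_n)=\mathbb E_{\mu_n}\big[F\circ(I-\gamma h)-F-\log\det(I-\gamma Jh)\big]\le-\gamma\Big(1-\frac{\gamma B^2(L+2)}2\Big)\|h\|_{\mathcal H}^2.$$
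By (5), this is at most $-\frac\gamma2\|h\|_{\mathcal H}^2$. Hence $\mathcal F(\mu_{n+1})\le\Delta$, and the induction continues. The last claim follows by summation and by convexity of $\mu\mapsto\|h_\mu\|_{\mathcal H}^2$. ∎

## B Proof of Theorem 3.2

The construction has a slow part and a fast part. The slow part keeps the KSD large until the step sizes add up to order $d/\varepsilon$. The fast part is one coordinate that starts near an unstable equilibrium, with $\theta$ controlling when it leaves. We choose $\theta$ so that the first long step creates a permanent atom in this coordinate.

All constants in this section are universal, and $c$ is chosen last.

### B.1 The targets

Let $R=\sqrt L$. Suppose $F(x)=U(Rx)$ and $k(x,x')=R^{-2}\tilde k(Rx,Rx')$. Then $x\mapsto Rx$ carries SVGD for $(F,k)$ to SVGD for $(U,\tilde k)$, with the same step sizes and the same KSD.

We therefore work with $(U,\tilde k)$ and $\mu_0=\mathcal N(0,I)$. We need $I/8\preceq H_U\preceq I$, and the bounds $\|\Phi\|\le CR$ and $\|\nabla\Phi\|\le C$ for $\tilde k$. These give Assumption 2.2 for $k$ with a universal $B\ge1$. Dividing $k$ by $B^2$ divides both the field $h_\mu$ and $\mathrm{KSD}^2$ by $B^2$. The case $B=1$ thus follows on replacing $\varepsilon$ by $B^2\varepsilon$ and decreasing $c$.

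Let $m=\lfloor(d-1)/2\rfloor$ and $m'=d-1-m$. Write points as $(y,w,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^{m'}$. Fix a smooth function $S$ with $S(s)=s$ on $[-1,1]$ and $|S|,|S'|,|S''|\le2$. Define
$$U_\theta(y,w,z)=\Big(\frac12-\theta\Big)\frac{y^2}2+\frac{\|w\|^2+\|z\|^2}4-\frac1{50}\,S\Big(\frac y{\sqrt m}\Big)\sum_{i=1}^m(1-\cos w_i).$$
The $yy$, $ww$ and $yw$ blocks of the Hessian of the last term have norms at most $4/50$, $2/50$ and $2/50$. That Hessian therefore has norm at most $6/50<1/8$. Hence $I/8\preceq H_{U_\theta}\preceq I$ for $\theta\in[0,1/4]$. Also $\nabla U_\theta(0)=0$.

Set $f=(1-e^{-1/2})\sqrt m/50$. For $|y|\le\sqrt m$ and $w\sim\mathcal N(0,I)$, the mean of $\partial_yU_\theta$ is $(\frac12-\theta)y-f$. Since $1\le L\le cd$, taking $c$ small makes $f$ and $f/R$ as large as we wish. We use this without further mention. Define
$$\mathcal A_\theta\phi(y)=\phi'(y)+\big(f-(\tfrac12-\theta)y\big)\phi(y).$$
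For $Y_0\sim\mathcal N(0,1)$ and smooth compactly supported $\phi$, Gaussian integration by parts gives
$$\mathbb E\,\mathcal A_\theta\phi(Y_0)=\mathbb E\big[(f+Y_0/2)\phi(Y_0)\big]+\theta\,\mathbb E[Y_0\phi(Y_0)].\tag{6}$$

### B.2 The kernel

**The slow feature.** Fix an odd, smooth, compactly supported $\zeta$ with $\mathbb E[Y_0\zeta(Y_0)]=2$. Set $\tilde\zeta(z)=\zeta'(z)-z\zeta(z)/2$, so that $\mathbb E\tilde\zeta(Y_0)=1$. Let $C_\zeta\ge1$ bound $|\zeta|,|\zeta'|,|\tilde\zeta|$ and $|\tilde\zeta'|$.

**The fast feature.** Let $K=10^6$ and $W=4KR$. Let $q$ be the convolution of $y\mapsto\max(y,0,-(y+4)/K)$ with a fixed smooth even probability density supported in $[-0.1,0.1]$. Then $q$ is convex and 1-Lipschitz. It is at least this maximum, with equality at distance $0.1$ or more from $\{-4,0\}$. Moreover, $\mathbb Eq(Y_0)\in[0.39,0.41]$.

Fix a smooth even cutoff $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $[-3,3]$, is nonincreasing on $[0,\infty)$ and satisfies $|s\chi'(s)|\le1$. It exists because $\log3>1$. Set
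$$\psi(y)=(q(y)-\beta)\,\chi(y/W),$$
where $\beta$ is determined by $\mathbb E[(f+Y_0/2)\psi(Y_0)]=0$. For large $f$, we have $\beta\in[0.38,0.42]$ and $|\mathbb E\psi(Y_0)|\le C/f$.

Let $y_c=-4-K\beta$ and $\mathcal J=[y_c-1,y_c+1]$. The function $\psi$ is supported in $[-\sqrt m,\sqrt m]$ and has the following properties.

- **(a)** $|\psi'|\le1$, $|\psi''|\le C$, $-\beta\le\psi\le CR$ and $|\psi(y)|\le1+|y|$.
- **(b)** $\psi=-\beta$ on $[-3.9,-0.1]$, $\psi\le0$ on $[-0.1,\beta]$, and $\psi(y)=y-\beta$ on $[0.1,W]$.
- **(c)** $\psi(y)=-(y-y_c)/K$ on $\mathcal J$, and $\psi(y)/(y-y_c)\ge-1/K$ for all $y\ne y_c$.

To check $|\psi'|\le1$ when $|y|\ge W$, note that the two terms of the product rule have opposite signs and modulus at most $1$. We also have $\mathbb E[Y_0\psi(Y_0)]=\mathbb E\psi'(Y_0)\in[1/4,1]$.

**A feature that detects an atom at $y_c$.** Define the universal constants
$$p=\min_{|y|\le K}\mathbb P\big(Y_0-y\in[\tfrac12,1]\big),\qquad\bar\alpha=\frac1{8C_\zeta},\qquad\omega=\frac{\bar\alpha p}4.$$
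Fix an odd smooth $\xi$ supported in $[-1,1]$, with $\xi'(0)=1$ and $-\omega\le\xi'\le1$. Integrating $\xi'$ from $0$ and from $1$ shows that $|\xi|\le\omega$. With $r(y)=(f+y/2)e^{-y^2/2}$, set
$$g(y)=\frac1f\,\xi\big(f(y-y_c)\big)\frac{r(y_c)}{r(y)}\quad\text{on }\mathcal J,\qquad g=0\quad\text{elsewhere}.$$
This function is supported within $1/f$ of $y_c$. On $\mathcal J$, the ratio $r(y_c)/r(y)$ and its first two derivatives are bounded by $C$. Therefore $\mathcal A_\theta g(y)=(\xi'+\xi)(f(y-y_c))+O(1/f)$, and
$$|g|\le\frac1f,\quad|g'|\le2,\quad|(\mathcal A_\theta g)'|\le Cf,\quad\mathcal A_\theta g\ge-3\omega,\quad g(y_c)=0,\quad\mathcal A_\theta g(y_c)=1.\tag{7}$$
Since $\xi$ is odd, $\mathbb E[(f+Y_0/2)g(Y_0)]=0$.

Finally, let $\eta=32\varepsilon/m'$ and
$$\tilde k=\psi(y)\psi(y')+g(y)g(y')+\eta\sum_{i=1}^{m'}\zeta(z_i)\zeta(z_i').$$
It satisfies $\|\Phi\|\le CR$ and $\|\nabla\Phi\|\le C$. We make it separating at the end of the proof.

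### B.3 The dynamics

We claim that under each $\mu_n$ the coordinates are independent, $w\sim\mathcal N(0,I)$, and the $z_i$ share a symmetric law.

Suppose this holds at time $n$, and apply (3). The derivative $\partial_{w_i}U_\theta$ is odd in $w_i$, while $\partial_{z_i}U_\theta$ and $\zeta(z_i)$ are odd in $z_i$. Hence the vectors $v_j$ attached to $\psi$ and $g$ point along $y$, and the vector attached to $\zeta(z_i)$ points along $z_i$. The coordinates $w$ do not move. Writing $Y_n$ for the coordinate $y$ and $Z_n$ for any $z_i$, the update is
$$Y_{n+1}=Y_n+\gamma_na_n\psi(Y_n)+\gamma_nb_ng(Y_n),\qquad Z_{n+1}=Z_n+\gamma_n\eta\,e_n\zeta(Z_n),$$
where
$$a_n=\mathbb E\mathcal A_\theta\psi(Y_n),\qquad b_n=\mathbb E\mathcal A_\theta g(Y_n),\qquad e_n=\mathbb E\tilde\zeta(Z_n).$$
This proves the claim by induction. Formula (3) also gives, for $\nu=\sum_j\alpha_j\mu_j$,
$$\mathrm{KSD}^2(\nu|\pi_\theta)\ge\Big(\sum_j\alpha_jb_j\Big)^2+32\varepsilon\Big(\sum_j\alpha_je_j\Big)^2.\tag{8}$$
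Let $T_n=\sum_{j<n}\gamma_j$. Since $|e_n-1|\le C_\zeta^3\eta T_n$,
$$e_n\ge\frac12\quad\text{whenever}\quad T_n\le T_\star:=\frac{m'}{64C_\zeta^3\varepsilon}.\tag{9}$$

For the fast coordinate, set
$$t_n=\gamma_na_n,\qquad P_n=\prod_{j<n}(1+t_j),\qquad Q_n=\theta+f(P_n-1).$$
For a fixed schedule, these are continuous functions of $\theta$.

**Lemma B.1.** *Suppose that $t_j\le K/4$ for $j<n$ and $P_j\le2R$ for $j\le n$. Then, for all $j\le n$,*
$$0\le Q_j/8\le a_j\le5Q_j,\qquad|b_j|\le\frac{a_j}{2K}.\tag{10}$$
*If moreover $t_n=K$, then $\mathbb P(Y_j=y_c)\ge p$ for all $j>n$, whatever the later step sizes.*

*Proof.* By (6), $a_0\in[\theta/4,\theta]$ and $|b_0|\le\theta/f$, which gives (10) at time $0$. By induction, assume (10) for all $j<n$. We prove it at time $n$.

For $j<n$ we have $t_j\ge0$. By (7), $|g(y)|\le2|y-y_c|$, so (c) gives $|\gamma_jb_jg|\le t_j|\psi|$. On $\mathcal J$, step $j$ thus multiplies $y-y_c$ by a factor in
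$$[1-2t_j/K,\,1]\subset[1/2,1].\tag{11}$$
Outside $\mathcal J$, the step is $y\mapsto y+t_j\psi(y)$. In both cases,
$$|\psi(Y_{j+1})|\le(1+t_j)|\psi(Y_j)|,\qquad|Y_{j+1}-Y_j|\le2t_j|\psi(Y_j)|.$$
Since $\sum_{j<n}t_jP_j=P_n-1$, it follows that
$$|\psi(Y_n)|\le P_n|\psi(Y_0)|,\qquad|Y_n-Y_0|\le2(P_n-1)|\psi(Y_0)|.\tag{12}$$

*Bounds on $a_n$.* Let $D=\psi(Y_n)-\psi(Y_0)$. We distinguish four cases.

- If $Y_0\in[\beta,4]$, then $Y_j-\beta=P_j(Y_0-\beta)$ for $j\le n$, because these points stay below $8R\le W$. Thus $D=(P_n-1)\psi(Y_0)$.
- If $Y_0\in[-0.1,\beta]$, then $\psi(Y_0)\le0$, and (12) gives $D\ge(P_n-1)\psi(Y_0)$.
- If $Y_0\in[-3.9,-0.1]$, then $\psi(Y_0)=-\beta=\min\psi$. Thus $D\ge0=(P_n-1)(\psi(Y_0)+\beta)$.
- Otherwise, (12) gives $D\ge-2(P_n-1)|\psi(Y_0)|\ge(P_n-1)(\psi(Y_0)-3|\psi(Y_0)|)$.

We have $\mathbb P(-3.9\le Y_0\le-0.1)\ge0.46$ and $3\,\mathbb E[(1+|Y_0|)\mathbf 1_{|Y_0|\ge3.9}]\le0.002$. Hence
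$$\mathbb ED\ge(P_n-1)\big(0.38\cdot0.46-0.002-C/f\big)\ge(P_n-1)/6.$$
In the other direction, (12) gives $\mathbb ED\le4(P_n-1)$. Next,
$$a_n-a_0-f\,\mathbb ED=\mathbb E[\psi'(Y_n)-\psi'(Y_0)]-(\tfrac12-\theta)\,\mathbb E[Y_n\psi(Y_n)-Y_0\psi(Y_0)].$$
By (a) and (12), the modulus of this quantity is at most
$$\mathbb E\big[|Y_n-Y_0|\,(C+|\psi(Y_n)|+|Y_0|)\big]\le CP_n(P_n-1)\le f(P_n-1)/24,$$
where we used $P_n\le2R$. Together with $a_0\in[\theta/4,\theta]$, this gives $Q_n/8\le a_n\le5Q_n$.

*Bound on $b_n$.* By (11) on $\mathcal J$ and by (c) outside it, $|Y_{j+1}-y_c|\ge|Y_j-y_c|/2$. If $Y_j$ or $Y_{j+1}$ lies in the support of $g$, we therefore have $|Y_j-y_c|\le2/f$, and then $|Y_{j+1}-Y_j|\le t_j/f$. By (7), $|b_{j+1}-b_j|\le Ct_j$. Since $\sum_{j<n}t_j\le P_n-1$,
$$|b_n|\le\theta/f+C(P_n-1)\le CQ_n/f\le a_n/(2K).$$
This proves (10).

*The atom.* For $0\le t\le K/4$, we have $1-2t/K\ge(1+4t/K)^{-1}\ge(1+t)^{-1}$. Consider the event $Y_0-y_c\in[1/2,1]$, which has probability at least $p$. On it, (11) gives
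$$1\ge Y_n-y_c\ge\frac1{2P_n}\ge\frac1{4R}>\frac1f.$$
So $Y_n\in\mathcal J$ and $g(Y_n)=0$. If $t_n=K$, then $Y_{n+1}=Y_n+K\psi(Y_n)=y_c$. Both $\psi$ and $g$ vanish at $y_c$, so this mass never moves again. ∎

Let $\Lambda_n=\min\big((1+T_n)/4,\ fR\big)$. Call step $n$ *long* if $\gamma_n\Lambda_n\ge8K$. This notion does not depend on $\theta$.

**Lemma B.2.** *If $n$ is the first long step, there is $\theta\in[0,1/4]$ for which the hypotheses of Lemma B.1 hold and $t_n=K$.*

*Proof.* Let $E$ be the set of $\theta\in[0,1/4]$ such that
$$t_j\le K/4\ \ (j<n),\qquad P_j\le2R\ \ (j\le n),\qquad t_n\le K.\tag{13}$$
It is closed. It contains $0$, because then $a_0=b_0=0$ and $Y_j=Y_0$ for all $j$. Take $\theta=\max E$, and suppose that $t_n<K$. By (10),
$$Q_n\le8t_n/\gamma_n<8K/\gamma_n\le\Lambda_n.$$

Let $j<n$. We bound $Q_{j+1}=Q_j+fP_jt_j$ from below in two ways. Since $fP_j\ge Q_j$, we have $Q_{j+1}\ge(1+t_j)Q_j$. Since step $j$ is not long, $\gamma_j<32K$, and (10) gives $Q_{j+1}\ge(1+f\gamma_j/8)Q_j\ge(1+\gamma_j)^2Q_j$. Taking the geometric mean and using $\Lambda_{j+1}\le(1+\gamma_j)\Lambda_j$,
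$$\frac{Q_{j+1}}{\Lambda_{j+1}}\ge\sqrt{1+t_j}\;\frac{Q_j}{\Lambda_j}.$$
Thus $Q_j<\Lambda_j$ for all $j\le n$. In particular, $\theta=Q_0<1/4$ and $P_j<1+R\le2R$. For $j<n$ we also obtain
$$t_j\le5\gamma_jQ_j\le40K\,\frac{Q_j}{\Lambda_j}\le\frac{40K}{\sqrt{1+t_j}},$$
so $t_j\le(40K)^{2/3}<K/4$.

All the inequalities (13) are therefore strict, and $\theta<1/4$. By continuity, a slightly larger $\theta$ belongs to $E$, a contradiction. ∎

### B.4 End of the proof

Let $n<N$ be the first long step, and take $\theta$ from Lemma B.2. If there is no long step, take $n=N$ and $\theta=0$.

Each step $j<n$ satisfies $\gamma_j<32K$. Once $T_j\ge4fR$, it satisfies $\gamma_j<8K/(fR)$. Hence, for small $c$,
$$T_n\le4fR+32K+\frac{8KN}{fR}\le C\Big(d+\frac{cd}\varepsilon\Big)\le T_\star.$$
By (9), $e_j\ge1/2$ for $j\le n$. By (7), $b_j\ge-3\omega$ for all $j$. By (7) and Lemma B.1, $b_j\ge p-3\omega$ for $j>n$.

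Let $\nu=\sum_j\alpha_j\mu_j$ be a convex combination, and let $\alpha=\sum_{j>n}\alpha_j$.

- If $\alpha\ge\bar\alpha$, then $\sum_j\alpha_jb_j\ge\bar\alpha p-3\omega=\omega$.
- If $\alpha<\bar\alpha$, then $\sum_j\alpha_je_j\ge(1-\alpha)/2-\alpha C_\zeta\ge1/4$.

In both cases (8) gives $\mathrm{KSD}^2(\nu|\pi_\theta)\ge2\varepsilon$, provided $c\le\omega^2/2$.

It remains to make the kernel separating. For $\tau\in[0,1]$, add $\tau\exp(-\|x-x'\|^2/(2d))$ to $\tilde k$. The bounds on $\Phi$ and $\nabla\Phi$ persist. For $\tau>0$ the sum is separating, because $\mathrm{KSD}^2$ is additive in the kernel.

Write the resulting iterates as $\mu_j=X_j\#\mu_0$. The kernel and its derivatives are bounded and continuous, and $\nabla U_\theta$ grows at most linearly. By induction on $j\le N$ and dominated convergence, $X_j(x)-x$ is uniformly bounded and jointly continuous in $(\tau,\theta,\gamma_0,\dots,\gamma_{N-1},x)$.

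Now $\mathrm{KSD}^2(\nu|\pi_\theta)$ is the integral against $\nu\otimes\nu$ of a continuous function of size $O((1+\|x\|)(1+\|x'\|))$. It is therefore continuous in $\tau$, $\theta$, the schedule and the weights. These range over a compact set, so the continuity is uniform. For some $\tau>0$, it differs everywhere by less than $\varepsilon$ from its value at $\tau=0$. This $\tau$ gives the required kernel. ∎

## C Proof of Theorem 3.3

Constants in this section depend only on $\kappa$. Under Assumption 2.3,
$$h_\mu(x)=\int\big(\kappa(x-y)F'(y)+\kappa'(x-y)\big)\,d\mu(y).\tag{14}$$
We first show that the KSD detects concentrated mass, wherever the remaining mass lies.

**Lemma C.1.** *There is $c_0>0$ such that the following holds. If $|F''|\le1$, and $\mu$ has a finite first moment and gives mass at least $1/2$ to an interval of length at most $c_0$, then $\mathrm{KSD}(\mu|\pi)\ge c_0$.*

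*Proof.* By translation invariance, assume that the interval contains $0$. By (2), it suffices to find $g$, in a fixed finite subset of $\mathcal H_0$, with $\int(g'-F'g)\,d\mu\ge1/4$. We use $|F'(y)-F'(0)|\le|y|$.

Fix a band-limited $g_0\ge0$ with $g_0(0)=1$. For $g=-\operatorname{sign}(F'(0))\,g_0$, we have $g'-F'g\ge|F'(0)|g_0-C$. For small $c_0$, the integral is at least $|F'(0)|/4-C$. This settles the case where $|F'(0)|$ exceeds some constant $C_0$.

Suppose $|F'(0)|\le C_0$. Then $g'-F'g\ge g'-(C_0+|y|)|g|$. Take $g(y)=\delta\xi(y/\delta)$, with $\xi$ as in Section B.2 and $\delta$ small. The right side is then at least $-1/8$ everywhere, and at least $7/8$ near $0$. Replace $g$ by a band-limited function close to it in the Schwartz space. The two bounds become $-1/4$ and $3/4$, so the integral is at least $1/4$ for small $c_0$. ∎

### C.1 Long steps

Two narrow clusters will travel down a slope. At each step we place a critical point of the update map inside the front cluster, which squares its width.

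**A travelling pair of atoms.** Since $\kappa'$ is negative and integrable on $(0,\infty)$, there is $r\ge4$ with $0<\kappa(r)\le1/2$ and $0<s:=-\kappa'(r)\le1/(100r)$. Set
$$b=\frac{2/\gamma+\sigma-\kappa''(r)}s,\qquad a=b-\frac{2s}{1-\kappa(r)}.$$
Then $b\ge2/(\gamma s)\ge400$, $b\le C/\gamma$ and $|a-b|\le1/100$.

Suppose that $\mu=\frac12(\delta_u+\delta_{u+r})$, $F'(u)=a$ and $F'(u+r)=b$. By (14),
$$h_\mu(u)=\frac{a+b\kappa(r)+s}2,\qquad h_\mu(u+r)=\frac{a\kappa(r)+b-s}2,\qquad h_\mu'(u)=\frac{bs-\sigma+\kappa''(r)}2.$$
Our choice of $a$ and $b$ gives
$$\gamma h_\mu(u)=\gamma h_\mu(u+r)=:\ell,\qquad\gamma h_\mu'(u)=1.\tag{15}$$
Here $50r\le\gamma b/4\le\ell\le C$.

**The target.** Let $m$ be a large integer with $\gamma\ge1/m$. Let $X=C_1m$, where $C_1$ is large enough that $b\le X/16$ and that the points
$$u_n=3X+(m-n)\ell,\qquad v_n=u_n+r,\qquad0\le n\le m,$$
lie in $[3X,4X-1]$.

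Choose a smooth $\frac12$-Lipschitz function $G$ such that $G(x)=x/16$ outside $[X,6X]$, $G=b$ on $[2X,4X]$, and $G\ge1$ on $[X,6X]$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, with $|\varphi'|\le4$. Define $F$ by $F(0)=0$ and
$$F'(x)=G(x)+\sum_{n<m}\big[(a-b)\varphi(x-u_n)+(b_n-b)\varphi(x-v_n)\big].$$
The numbers $b_n\in[b-\frac18,b+\frac18]$ will be chosen below.

The bumps have disjoint supports, so $|F''|\le1$. Moreover, $F'\ge0$ on $[0,\infty)$. Treating $x\le X$, $X\le x\le12X$ and $x\ge12X$ separately, we obtain
$$x^2/5000\le F(x)\le x^2/2.$$
Hence $\pi$ has density at most $1/2$, and $\int e^{x^2/10^4}d\pi$ is bounded by a universal constant. So T1 holds with a universal constant.

Let $\rho_n=M^{n-2m}$ for $n\le m$, where $M$ is a large constant. Take $\mu_0=\frac12(\nu_0+\tilde\nu_0)$, where $\nu_0$ and $\tilde\nu_0$ have densities proportional to $\varphi((x-u_0)/\rho_0)$ and $\varphi((x-v_0)/\rho_0)$. Then
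$$\mathcal F(\mu_0)\le\log(1/\rho_0)+8X^2+C\le Cm^2.\tag{16}$$

**The first $m$ steps.** Let $\nu_n$ and $\tilde\nu_n$ be the images of the two clusters after $n$ steps. We choose the $b_n$ successively so that, for $n\le m$, these measures are supported within $\rho_n$ of $u_n$ and $v_n$ respectively. The implicit constants below do not depend on $M$.

Suppose this holds up to time $n<m$. Then $\mu_n$ depends only on $b_0,\dots,b_{n-1}$, and $F'$ equals $a$ and $b_n$ on the two clusters. Pick a point $x_n$ in the support of $\nu_n$. By (14), $\gamma h'_{\mu_n}(x_n)$ is an affine function of $b_n$ with slope $\gamma(s/2+O(\rho_n))$. Since $\gamma$, $\gamma a$ and $\gamma b$ are bounded, (15) shows that its value at $b_n=b$ is $1+O(\rho_n)$. We can therefore choose $b_n$ with
$$\gamma h'_{\mu_n}(x_n)=1,\qquad\gamma|b_n-b|\le C\rho_n.$$
This choice is allowed, because $|b_n-b|\le CmM^{-m}\le1/8$ for large $M$.

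By (15), the map $\Psi_n=I-\gamma h_{\mu_n}$ satisfies $\Psi_n(x)=x-\ell+O(\rho_n)$ on both clusters. For large $M$, their images lie within $M\rho_n=\rho_{n+1}$ of $u_{n+1}$ and $v_{n+1}$. This completes the induction.

Let $D_n$ be the diameter of the support of $\nu_n$. For $n<m$, we have $\Psi_n'(x_n)=0$ and $|\Psi_n''|\le C_2$ for some $C_2\ge1$. Thus $D_{n+1}\le C_2D_n^2$. For large $M$ we have $C_2D_0\le e^{-m}$, so $D_n\le e^{-m}$ for $n\le m$ and
$$D_m\le e^{-2^m}.$$
An interval $A$ of length $e^{-2^m}$ therefore has $\mu_m(A)\ge1/2$. The data processing inequality gives
$$\mathcal F(\mu_m)\ge\mu_m(A)\log\frac1{\pi(A)}-\log2\ge2^{m-1}-\log2.$$

**The later steps.** Let $R_n$ be the maximum of $1+|x|$ on the support of $\mu_n$. Since $|F'(x)|\le|x|$, formula (14) gives $|h_{\mu_n}|+|h'_{\mu_n}|\le CR_n$. Hence $R_{n+1}\le CR_n$. As $R_m\le Cm$, the map $\Psi_n$ is $C^n$-Lipschitz for $n\ge m$. Consequently,
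$$D_n\le\exp(Cn^2-2^m)\qquad(n\ge m).$$
For large $m$, we conclude that $D_n\le e^{-m}$ for all $n\le2^{m/3}$.

For these $n$, Lemma C.1 gives $\mathrm{KSD}(\mu_n|\pi)\ge c_0$. Let $x_n$ be a point in the support of $\nu_n$. Testing against the 1-Lipschitz function $(\frac14-|x-x_n|)_+$ gives
$$W_1(\mu_n,\pi)\ge\tfrac12\big(\tfrac14-D_n\big)-\tfrac1{32}\ge\tfrac1{16}.$$

Finally, take $m=\lfloor c'\sqrt\Delta\rfloor$, with $c'\le1$ small enough that (16) is at most $\Delta$. The requirement $\gamma\ge1/m$ follows from $\gamma\ge C/\sqrt\Delta$. This proves (i).

### C.2 Short steps

Let $M=\lfloor\sigma/(4\varepsilon)\rfloor$, which is at least $1$ for small $\varepsilon$, and let $\rho_0=e^{-\Delta/2}$. Choose $D\ge1$ so large that $|\kappa|+|\kappa'|+|\kappa''|\le\rho_0/M$ outside $[-D,D]$.

Let $x_1<\dots<x_M$ be consecutive zeros of $1-\cos(x/D)$. Set $F(x)=D^2(1-\cos(x/D))$ on $[x_1,x_M]$, and $F(x)=\frac12\operatorname{dist}(x,[x_1,x_M])^2$ elsewhere. Then $F$ is $C^2$ and $|F''|\le1$. The target has Gaussian tails, so it satisfies T1.

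If $\delta(x)$ is the distance from $x$ to $\{x_1,\dots,x_M\}$, then $\delta^2/5\le F\le\delta^2/2$ and $|F'|\le\delta$. In particular, $\int e^{-F}\le CM$. Let $\mu_0$ have density proportional to $\sum_i\varphi((x-x_i)/\rho_0)$. For large $\Delta$,
$$\mathcal F(\mu_0)\le\log\frac1{M\rho_0}+\frac12+\log(CM)\le\Delta.$$

Suppose that, at time $n$, each of the $M$ clusters lies within $\rho\in[\rho_0,1]$ of its center $x_i$. Distinct clusters are then more than $D$ apart. By (14), on the support of $\mu_n$,
$$|h_{\mu_n}|\le\frac{\rho+2\sigma\rho}M+\frac{\rho_0}M\le\frac{C\rho}M.$$
By induction, we may take $\rho=\rho_0e^{C\gamma n/M}$ at time $n$, as long as this is at most $1$. In particular, $\rho\le e^{-\Delta/4}$ for $n\le M\Delta/(4C\gamma)$.

The squared KSD is the integral against $\mu_n\otimes\mu_n$ of
$$F'(x)F'(y)\kappa(x-y)+\big(F'(x)-F'(y)\big)\kappa'(x-y)-\kappa''(x-y).$$
Pairs in the same cluster have total mass $1/M$, and on them this function equals $\sigma+O(\rho)$. On the other pairs it is $O(\rho_0/M)$. Hence, for large $\Delta$,
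$$\mathrm{KSD}^2(\mu_n|\pi)\ge\frac\sigma{2M}\ge2\varepsilon\qquad\text{for all }n\le\frac{M\Delta}{4C\gamma}.$$
Since $M\ge\sigma/(8\varepsilon)$, this proves (ii). ∎
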